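\documentclass[draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}[Lemma]{Corollary}
\newtheorem{Theorem}{Theorem}
\newtheorem{Remark}{Remark}
\def\Pr{{\mathrm{Pr}}}
\def\E{{\mathbb E}}
\def\C{{\mathrm C}}
\def\V{{\mathrm V}}
\def\d{{\mathrm d}}

\begin{document}
\title{On the Second-Order Asymptotics of AWGN Energy-Harvesting Channels with Linearly Growing Coherence Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the additive white Gaussian noise (AWGN) energy-harvesting channel with an infinite battery and block i.i.d.\ arrivals of finite mean, when the coherence time is a fixed fraction $\lambda\in(0,1)$ of the blocklength $n$. We reduce coding to a power control problem, up to $O(\ln n)$ nats and $O(1/n)$ in error probability. This gives the $\varepsilon$-capacity $C_\varepsilon$ for all but countably many $\varepsilon$, and it shows that the formula of Fong, Tan and \"Ozg\"ur is incorrect. We then address their open question on the second-order term, assuming $C_\varepsilon>0$. If the arrivals have a density of bounded variation that is supported on an interval and locally bounded away from zero inside it, the term is $O(\ln n)$. If they take finitely many values, we find the coefficient of $\sqrt n$ for all but countably many $\varepsilon$. If their law consists of a bounded continuous density and one atom (or finitely many atoms, when $\lambda\ge1/3$), then for almost every $\varepsilon$ the term is $S\sqrt n+o(\sqrt n)$ or $-(\kappa+o(1))\sqrt{n\ln n}$, and we identify $S$ and $\kappa\ge0$. Although the energy constraint holds almost surely, $\kappa$ can be positive. In fact, for every arrival law and almost every $\varepsilon$ the backoff is at most $(1+o(1))\sqrt{Vn\ln n}$, where $V$ is the dispersion of the AWGN channel of capacity $C_\varepsilon$, and for each $\lambda<1/2$ the factor $1$ cannot be lowered.
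\end{abstract}

\section{Introduction}
An energy-harvesting (EH) source draws its power from the environment and stores what it has not used in a battery, which we take to be infinite and initially empty. In the block model of Fong, Tan and \"Ozg\"ur~\cite{FTO}, time is divided into blocks of $L$ slots, and the same amount of energy $E_\ell$ arrives in every slot of block $\ell$. The $E_\ell$ are independent and identically distributed (i.i.d.). The source observes them causally, and the destination does not observe them. The transmitted symbols must obey
\begin{equation}
\sum_{i=1}^kX_i^2\le\sum_{i=1}^kE_{\lceil i/L\rceil}\qquad\text{for all }k\le n, \label{EH}
\end{equation}
and they are received in additive white Gaussian noise (AWGN).

The coherence time $L$ measures the memory of the arrivals. If $L=o(n)$, a codeword averages over many arrivals and the strong converse holds~\cite{FTO}. We consider the case $L=\lfloor\lambda n\rfloor$, in which a codeword sees only a few arrivals and the $\varepsilon$-capacity $C_\varepsilon$ depends on $\varepsilon$. A formula for $C_\varepsilon$ in this case was given in~\cite[Th.~2]{FTO}, and the second-order term was left as an open problem.

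That formula describes a source that spends the energy of each block within the block. However, the source can also save energy for a later block that may turn out to be poor. This changes the first-order term. It has a less expected effect on the second-order term. An optimal source may plan so that an arrival sequence of positive probability supports \emph{exactly} the target rate. At a finite blocklength, such a sequence needs a margin of $\sqrt{\ln n}$ standard deviations against the noise, and the other sequences pay for it.

\subsection{Main Contribution}
Let $M^*_{n,\varepsilon}$ be the largest number of messages at blocklength $n$ and error probability $\varepsilon$. For every arrival law with finite mean, Theorem~\ref{thmNormal} reduces coding to power control, and Corollary~\ref{corCap} gives $C_\varepsilon$ for all but countably many $\varepsilon$. Our main results concern $\ln M^*_{n,\varepsilon}-nC_\varepsilon$ when $C_\varepsilon>0$.

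\noindent\textbf{Case (i): When the arrivals have a density.} Suppose the density has bounded variation, is supported on an interval, and is locally bounded away from zero inside it. Then the difference is $O(\ln n)$ for every $\varepsilon$ (Theorem~\ref{thmDensity}).

\noindent\textbf{Case (ii): When the arrivals have atoms.} Suppose the law consists of finitely many atoms and a bounded continuous density, possibly zero (Theorem~\ref{thmAtoms}).
\begin{enumerate}
\item[1.] For all but countably many $\varepsilon$ inside a jump of the outage function, the difference is $S_\varepsilon\sqrt n+o(\sqrt n)$. This covers laws with finite support.
\item[2.] Where the outage function has a positive derivative, the difference is $-(\kappa_\varepsilon+o(1))\sqrt{n\ln n}$, and $\kappa_\varepsilon$ is given by a backward recursion. This requires a nondegeneracy condition. We prove the condition, for all but finitely many rates, when there is one atom or when $\lambda\ge1/3$.
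\end{enumerate}

\noindent\textbf{Case (iii): When the arrival law is arbitrary.} For almost every $\varepsilon$, the backoff is at most $\sqrt{Vn\ln n}+O(\sqrt n)$ with $V=(1-\mathrm e^{-4C_\varepsilon})/2$. For each $\lambda<1/2$, laws with one dominant atom come arbitrarily close to this constant (Theorem~\ref{thmGeneral}). For these laws, the usual second-order coding rate is $-\infty$ on a set of $\varepsilon$ of positive measure.

\subsection{Related Work}
Ozel and Ulukus~\cite{OU} found the capacity for $L=1$. Bounds on the second-order term for constant or sublinear $L$ appear in~\cite{FTY,SS,FTO,FYY}. Power control for block arrivals is studied in~\cite{SO,Zib} with expected throughput as the objective. Negi and Cioffi~\cite{NC} used dynamic programming to minimize outage over causally known fading blocks.

Each of our three orders has a precedent for another channel. Yang, Durisi, Koch and Polyanskiy~\cite{YDKP} proved that quasi-static fading channels have zero dispersion, and we borrow their idea of decoding by angles. Terms of order $\sqrt n$ arise for mixed channels~\cite{TT}, and the perturbation of the input by $O(1/\sqrt n)$ in Theorem~\ref{thmAtoms}(i) follows Polyanskiy's treatment of compound channels~\cite{Pol}.

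The closest precedent for the order $\sqrt{n\ln n}$ is the work of Yang, Caire, Durisi and Polyanskiy~\cite{YCDP} (see also~\cite{TFT}), where the margin of $\sqrt{\ln n}$ standard deviations already appears. Their power constraint is an average over messages and channel states, so power can be moved between realizations. Constraint~\eqref{EH} allows no such transfer. Here the realizations compete because they share the decisions made before they diverge.

\subsection{Paper Outline}
Section~\ref{secModel} defines the channel and Section~\ref{secMain} states the results. Section~\ref{secNormal} proves the reduction to power control, and Section~\ref{secDP} collects the properties of the control problem. Sections~\ref{secDensity}--\ref{secGeneral} treat the three cases, and Section~\ref{secEnd} lists what remains open.

\subsection{Notation}
Logarithms are natural. We write
\[
\C(p)\triangleq\tfrac12\ln(1+p),\qquad \bar V(r)\triangleq\tfrac12(1-\mathrm e^{-4r}),\qquad \V(p)\triangleq\bar V(\C(p))=\frac{p(p+2)}{2(1+p)^2},\qquad \delta\triangleq\sqrt{\frac{\ln n}{n}}.
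\]
The random variable $Z$ is standard normal and independent of the arrivals, and $\Phi$ is its distribution function. The letters $c,c'$ denote positive constants that do not depend on $n$ and may change from line to line. Terms written $O(\cdot)$ or $o(\cdot)$ may have either sign.

\section{Additive White Gaussian Noise Energy-Harvesting Channel with Block Energy Arrival}\label{secModel}
\subsection{Problem formulation}
Fix $\lambda\in(0,1)$ and let $L=\lfloor\lambda n\rfloor$. The arrivals $E_1,E_2,\ldots$ are indexed by blocks. They are i.i.d.\ with a law $\mu$ on $[0,\infty)$, which is assumed throughout to have finite mean. The destination receives $Y_k=X_k+N_k$, where the $N_k$ are i.i.d.\ standard normal. The message, the arrivals and the noise are independent. The number of blocks and their relative lengths are
\[
K\triangleq\lceil1/\lambda\rceil\ge2,\qquad \lambda_1=\cdots=\lambda_{K-1}\triangleq\lambda,\qquad\lambda_K\triangleq1-(K-1)\lambda .
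\]

\subsection{Standard definitions}
\begin{Definition}
An \emph{$(n,M,\varepsilon)$-code} maps a message $W$, uniform on $\{1,\ldots,M\}$, to symbols $X_k=f_k(W,E_1,\ldots,E_{\lceil k/L\rceil})$ that satisfy~\eqref{EH} for every message and arrival sequence. Its decoder recovers $W$ from $Y^n$ with error probability at most $\varepsilon$. The largest such $M$ is $M^*_{n,\varepsilon}$, and $C_\varepsilon\triangleq\liminf_n\frac1n\ln M^*_{n,\varepsilon}$ for $\varepsilon\in(0,1)$.
\end{Definition}

\begin{Definition}
A \emph{policy} $\pi$ consists of measurable powers $p_\ell=p_\ell(E_1,\ldots,E_\ell)\ge0$ such that
\begin{equation}
\sum_{j\le\ell}\lambda_jp_j\le\sum_{j\le\ell}\lambda_jE_j\qquad\text{for all }\ell\le K.\label{policy}
\end{equation}
Put $R^\pi\triangleq\sum_\ell\lambda_\ell\C(p_\ell)$ and $V^\pi\triangleq\sum_\ell\lambda_\ell\V(p_\ell)$. The \emph{outage function} and its noisy version are
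\[
F(r)\triangleq\inf_\pi\Pr\{R^\pi<r\},\qquad F_n(r)\triangleq\inf_\pi\Pr\Big\{R^\pi+\sqrt{V^\pi/n}\,Z<r\Big\}.
\]
\end{Definition}
Since $V^\pi\le1$, we have for all $t\ge0$
\begin{equation}
\E\big[F(r-|Z|/\sqrt n)\big]\le F_n(r)\le F(r+t)+\Phi(-t\sqrt n).\label{sandF}
\end{equation}

\section{Main Results}\label{secMain}
\subsection{The normal approximation and the $\varepsilon$-capacity}
\begin{Theorem}\label{thmNormal}
There is a constant $c$ such that the following holds for all large $n$ and all $M$. Every $(n,M,\varepsilon)$-code satisfies
\[
\varepsilon\ge F_n\Big(\frac{\ln M-c\ln n}{n}\Big)-\frac cn,
\]
and there is an $(n,M,\varepsilon)$-code with
\[
\varepsilon\le F_n\Big(\frac{\ln M+c\ln n}{n}\Big)+\frac cn .
\]
\end{Theorem}

Let $Q(\varepsilon)\triangleq\sup\{r:F(r)<\varepsilon\}$. The next statement follows at once from Theorem~\ref{thmNormal} and~\eqref{sandF}.
\begin{Corollary}\label{corCap}
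We have $Q(\varepsilon)\le C_\varepsilon\le Q(\varepsilon+)$. In particular, $C_\varepsilon=Q(\varepsilon)$ for all but countably many $\varepsilon$.
\end{Corollary}

\subsection{When the arrivals have a density}
\begin{Theorem}\label{thmDensity}
Suppose $\mu$ has a density of bounded variation that vanishes outside an interval and is bounded away from zero on compact subsets of its interior. Then for every $\varepsilon\in(0,1)$,
\[
\ln M^*_{n,\varepsilon}=nC_\varepsilon+O(\ln n).
\]
\end{Theorem}
The exponential and uniform laws satisfy this assumption.

\subsection{When the arrivals have atoms}
Suppose $\mu$ has a finite set $\mathcal A$ of atoms. For $r>0$ and $S\in\mathbb R$, define
\begin{equation}
\Psi_r(S)\triangleq\inf_{\pi,\pi',\,t\ge0}\Bigg[\Pr\{R^\pi<r\}+\sum_{\substack{e\in\mathcal A^K:\\R^\pi(e)=r}}\Pr\{E^K=e\}\,\Phi\bigg(\frac{S-t\sum_\ell\lambda_\ell\C'(p_\ell)(p'_\ell-p_\ell)}{\sqrt{V^\pi(e)}}\bigg)\Bigg],\label{Psi}
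\end{equation}
where $p_\ell$ and $p'_\ell$ are the powers that the policies $\pi$ and $\pi'$ use along $e$.

\begin{Theorem}\label{thmAtoms}
Suppose $\mu$ consists of a finite nonempty set $\mathcal A$ of atoms and a density $f$, possibly zero, that is bounded and continuous on $\mathbb R$. Let $r>0$.
\begin{enumerate}
\item[(i)] For all but countably many $\varepsilon\in(F(r),F(r+))$, the number $S_\varepsilon\triangleq\sup\{S:\Psi_r(S)<\varepsilon\}$ is finite and
\[
\ln M^*_{n,\varepsilon}=nr+S_\varepsilon\sqrt n+o(\sqrt n).
\]
\item[(ii)] Suppose $F(r)=\varepsilon$, the derivative $F'(r)$ exists and is positive, and $r$ is nondegenerate in the sense of Definition~\ref{defRegular}. Then
\[
\ln M^*_{n,\varepsilon}=nr-\kappa_\varepsilon\sqrt{n\ln n}+o\big(\sqrt{n\ln n}\big),
\]
where $\kappa_\varepsilon\ge0$ is given by the recursion \eqref{Omega}--\eqref{kappa}.
\item[(iii)] If $|\mathcal A|=1$ or $\lambda\ge1/3$, then all but finitely many $r$ are nondegenerate, and almost every $\varepsilon$ with $C_\varepsilon>0$ is covered by (i) or (ii).
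\end{enumerate}
\end{Theorem}
If $f=0$, then $F$ takes finitely many values. In that case (i) covers all but countably many $\varepsilon$ with $C_\varepsilon>0$, for every $\lambda$.

\subsection{When the arrival law is arbitrary}
\begin{Theorem}\label{thmGeneral}
\begin{enumerate}
\item[(i)] For every $\mu$ with finite mean and almost every $\varepsilon$,
\[
-\sqrt{\bar V(C_\varepsilon)\,n\ln n}-O(\sqrt n)\le\ln M^*_{n,\varepsilon}-nC_\varepsilon\le O\big(\sqrt{n\ln\ln n}\big).
\]
\item[(ii)] Let $\lambda<1/2$. Let $\mu$ be as in Theorem~\ref{thmAtoms} with a single atom $a>0$ of mass $\alpha$, where $\alpha^{K-1}>1/2$ and $f(a)>0$. Put $\varepsilon_0\triangleq F(\C(a))$. Then $\varepsilon_0\in(0,1)$, Theorem~\ref{thmAtoms}(ii) applies to almost every $\varepsilon$ in some interval $(\varepsilon_1,\varepsilon_0)$, and along these $\varepsilon$,
\[
\lim_{\varepsilon\uparrow\varepsilon_0}\frac{\kappa_\varepsilon}{\sqrt{\bar V(C_\varepsilon)}}=1 .
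\]
\end{enumerate}
\end{Theorem}

\subsection{Remarks on Corollary~\ref{corCap} and Theorems~\ref{thmAtoms} and~\ref{thmGeneral}}
\begin{Remark}
According to~\cite[Th.~2]{FTO}, $C_\varepsilon$ is an $\varepsilon$-quantile of $\sum_\ell\lambda_\ell\C(E_\ell)$. To see that this fails, take $\lambda=1/2$, let $E_1$ equal $0$ with probability $\theta$ and $a>0$ otherwise, and let $\theta<\varepsilon<2\theta-\theta^2$. The quantile is $\C(a)/2$. Yet whenever $E_1=a$ the source can use power $a/2$ in both blocks, so $C_\varepsilon\ge\C(a/2)>\C(a)/2$.

The converse in~\cite{FTO} bounds $\sum_kX_k^2/(1+e_k)$ by $\sum_ke_k/(1+e_k)$, where $e_k$ is the arrival in slot $k$. This follows from~\eqref{EH} for nondecreasing arrivals, but not in general. The achievability part of that theorem is unaffected.
\end{Remark}

\begin{Remark}
The coefficient $\kappa_\varepsilon$ is a ratio. Its numerator is the marginal outage probability paid for protecting the arrival sequences that an optimal policy holds exactly at rate $r$. Its denominator $F'(r)$ converts outage probability into rate. Remark~\ref{remMult} expresses the numerator through Lagrange multipliers.
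\end{Remark}

\begin{Remark}
The law in Theorem~\ref{thmGeneral}(ii) describes a supply that usually delivers its nominal level and is occasionally disturbed. For such a supply, $\frac1n\ln M^*_{n,\varepsilon}$ can converge more slowly than it does in the purely discrete case of Theorem~\ref{thmAtoms}(i) or the purely continuous case of Theorem~\ref{thmDensity}.
\end{Remark}

\section{Proof of Theorem~\ref{thmNormal} via Spherical Codes}\label{secNormal}
\subsection{Prerequisites}
For a unit vector $u\in\mathbb R^m$ and $y\in\mathbb R^m$, let $\imath(u,y)\triangleq-m\ln\sin\angle(u,y)$. The following lemma is proved in Appendix~\ref{appAngle}.
\begin{Lemma}\label{lemAngle}
Let $Y=\sqrt{mp}\,u+N$, where $p\ge0$ and $N$ is standard normal in $\mathbb R^m$. Then $Y$ can be coupled with $Z$ so that
\[
\imath(u,Y)=m\C(p)+\sqrt{m\V(p)}\,Z+O(\ln m)
\]
with probability $1-O(1/m)$, uniformly in $p$ and $u$.
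\end{Lemma}

For large $n$, the first $K$ blocks have lengths $n_\ell$ with $|n_\ell-\lambda_\ell n|\le K$, and at most $K$ slots are left over. Define an \emph{$n$-policy} by~\eqref{policy} with $n_j$ in place of $\lambda_j$. The first $K-1$ blocks have equal lengths, so the two definitions differ only in the upper bound on $p_K$, and only by a factor $1+O(1/n)$. Multiplying $p_K$ by $1-c/n$ therefore converts either kind of policy into the other.

By Markov's inequality, all arrivals are at most $n$ with probability $1-O(1/n)$, and then all powers are $O(n)$. Suppose block $\ell$ carries $\sqrt{n_\ell p_\ell}\,u_\ell$, where $(p_\ell)$ is an $n$-policy and the unit vectors $u_\ell$ are independent of the noise. Let $\pi$ be the corresponding policy and $\mathbf Y_\ell$ the output of block $\ell$. The rounding changes the total rate by $O(\ln n)$ and the total variance by $O(1)$. Hence Lemma~\ref{lemAngle}, applied to each block given the inputs, yields
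\begin{equation}
\sum_{\ell=1}^K\imath(u_\ell,\mathbf Y_\ell)=nR^\pi+\sqrt{nV^\pi}\,Z+O(\ln n)\quad\text{with probability }1-O(1/n),\label{sumAngle}
\end{equation}
uniformly over policies.

\subsection{Achievability}
\noindent\textbf{Codebook Construction}\\
Let $\mathcal S_m$ be the set of unit vectors in $\mathbb R^m$ with $\sum_{i\le k}u_i^2\le k/m$ for all $k$. For any unit vector, the numbers $u_i^2-1/m$ sum to zero, so the cyclic shift that starts just after their largest partial sum lies in $\mathcal S_m$. This is the classical cycle lemma~\cite{Spi}, and it shows that $\mathcal S_m$ has uniform measure at least $1/m$.

Draw $u_\ell(w)$ uniformly from $\mathcal S_{n_\ell}$, independently for all blocks $\ell$ and messages $w$. Given a policy, convert it into an $n$-policy and send $\sqrt{n_\ell p_\ell}\,u_\ell(W)$ in block $\ell$. Send zeros in the leftover slots. After $k$ slots of block $\ell$, the battery holds at least its content at the start of the block plus $k(E_\ell-p_\ell)$. This bound is affine in $k$ and nonnegative at $k=0$ and $k=n_\ell$, so~\eqref{EH} holds.

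\noindent\textbf{Calculating the Probability of Decoding Error}\\
The decoder maximizes $T(w)\triangleq\sum_\ell(1-2/n_\ell)\,\imath(u_\ell(w),\mathbf Y_\ell)$. The angle between a fixed vector and a uniform unit vector has density proportional to $\sin^{m-2}$. Thus, for $u$ uniform on $\mathcal S_m$, any $y\ne0$ and large $m$,
\[
\E\big[\mathrm e^{(1-2/m)\imath(u,y)}\big]\le\frac{m\pi}{\int_0^\pi\sin^{m-2}\vartheta\,\d\vartheta}\le m^2 .
\]
By Markov's inequality and the union bound, the probability that some wrong message has $T(w)\ge\ln M+(2K+1)\ln n$ is at most $1/n$. For the correct message, the factors $1-2/n_\ell$ change~\eqref{sumAngle} by $O(\ln n)$. Choosing $\pi$ within $1/n$ of optimal proves the second claim of the theorem.

\subsection{Converse}
Let $A_m\le\sqrt m\,(2\pi\mathrm e/m)^{m/2}$ be the area of the unit sphere in $\mathbb R^m$, and define the probability density
\[
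q_m(y)\triangleq\frac{\max\{\|y\|,1\}^{-m-1}}{A_m(1+1/m)} .
\]
Consider a block of length $m$ with input direction $u$ (arbitrary if the input is zero), noise $N$ and output $Y$. Let $\phi_m$ be the density of $N$. If $1\le\|Y\|\le n^2$, then
\begin{align*}
\ln\frac{\phi_m(N)}{q_m(Y)}&\le\frac m2\ln\frac{\|Y\|^2}{m}+\frac{m-\|N\|^2}{2}+O(\ln n)\\
&\stackrel{\text{(a)}}\le\frac m2\ln\frac{\|Y\|^2}{\|N\|^2}+O(\ln n)\stackrel{\text{(b)}}\le\imath(u,Y)+O(\ln n),
\end{align*}
where (a) uses $1-t\le-\ln t$ and (b) uses $\|Y\|\sin\angle(u,Y)\le\|N\|$. For the leftover slots, the left side is at most $c\ln n$ whenever $\|Y\|\le n^2$. These conditions on the norms hold with probability $1-O(1/n)$.

Let $q$ be the product of the densities $q_m$ over all blocks. As in~\cite{VH}, condition on the arrivals and sum over the disjoint decoding sets. The probability of decoding correctly while $\phi_n(N^n)/q(Y^n)\le M/n$ is then at most $1/n$. Consequently
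\[
\varepsilon\ge\Pr\Big\{\sum_\ell\imath(u_\ell,\mathbf Y_\ell)\le\ln M-c\ln n\Big\}-\frac cn .
\]
For each fixed message, the average powers in the $K$ blocks form an $n$-policy. Applying~\eqref{sumAngle} and averaging over the messages completes the proof.

\section{Properties of the Power Control Problem}\label{secDP}
Fix $r>0$. Choose $v_0\in(0,1/2)$ so small that $V^\pi<v_0$ implies $R^\pi<r/4$, and let $\sigma(v)\triangleq\sqrt{\max\{v,v_0\}}$. The state of the source consists of its energy, the rate $s$ still to be delivered, and the variance $v$ accumulated so far. The energy is denoted by $b$ before an arrival and by $x$ after it. Starting from $U_{K+1}\triangleq\mathbf 1\{s>0\}$, define
\begin{align}
H_\ell(x,s)&\triangleq\min_{0\le p\le x/\lambda_\ell}U_{\ell+1}\big(x-\lambda_\ell p,\;s-\lambda_\ell\C(p)\big),\label{DP}\\
U_\ell(b,s)&\triangleq\E\big[H_\ell(b+\lambda_\ell E_\ell,s)\big].\notag
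\end{align}
Define $H^n_\ell(x,s,v)$ and $U^n_\ell(b,s,v)$ in the same way, starting from $U^n_{K+1}\triangleq\Phi(s\sqrt n/\sigma(v))$ and updating $v$ to $v+\lambda_\ell\V(p)$.

The functions $U_\ell,H_\ell$ are lower semicontinuous and $U^n_\ell,H^n_\ell$ are continuous. All are nonincreasing in the energy and nondecreasing in $s$. Standard dynamic programming~\cite{BS} gives
\begin{equation}
F(s)=U_1(0,s),\qquad F_n(s)=U_1^n(0,s,0)+O(\mathrm e^{-cn})\quad\text{for }s\ge r/2.\label{FDP}
\end{equation}
The error term arises because both conditional error probabilities are exponentially close to $1$ when $V^\pi<v_0$. The first identity holds for all $s$, so $F$ is left-continuous.

From now on, $s$ is bounded above and constants may depend on the bound. We omit the index $\ell$ when it is fixed. There is an $\bar x$ such that $H=0$ and $H^n\le\mathrm e^{-n/2}$ for $x\ge\bar x$, since one block can then deliver a rate of at least $s+1$.

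\begin{Lemma}\label{lemBasic}
There is a constant $c_0$ such that for $0\le y\le x$ and $h,t\ge0$,
\begin{gather}
H(x-y,s-y/2)\le H(x,s),\qquad H(x+c_0h,s+h)\le H(x,s),\label{cone}\\
\E\big[H(x,s-|Z|/\sqrt n)\big]\le H^n(x,s,v)\le H(x,s+t)+\Phi(-t\sqrt n).\label{sandH}
\end{gather}
\end{Lemma}
\begin{IEEEproof}
For the first inequality, imitate an optimal policy and spend less only when the battery runs out. The total shortfall is at most $y$, and $\C'\le1/2$. For the second, take $c_0=2(1+\bar x/\lambda_K)$. Either $x+c_0h\ge\bar x$, or spending the extra energy at once raises the rate by at least $h$. Finally, \eqref{sandH} holds for $U_{K+1}$ and $U^n_{K+1}$ because $\sigma\le1$, and it is preserved by minimization and by expectation.
\end{IEEEproof}

The function $H$ can have jumps, so it is more convenient to work with its level curves. For $\theta\in(0,1)$, let $x_\theta(s)\triangleq\min\{x\ge0:H(x,s)\le\theta\}$. Define $x^n_\theta(s,v)$ from $H^n$ in the same way, capped at $\bar x$. By~\eqref{cone},
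\begin{equation}
0\le x_\theta(s+h)-x_\theta(s)\le c_0h\qquad(h\ge0).\label{levelLip}
\end{equation}
Let $\mathcal P_\theta(s)$ be the compact set of powers $p$ at which the objective in~\eqref{DP}, with $x=x_\theta(s)$, is at most $\theta$.

\begin{Lemma}\label{lemLevel}
Uniformly in $s$ and $v$,
\begin{equation}
\int_0^1\operatorname{dist}\Big(x^n_\theta(s,v),\,\big[x_\theta(s),\,x_\theta(s)+c_0\delta\big]\Big)\d\theta=O(n^{-1/2}).\label{area}
\end{equation}
In addition, for $p\in\mathcal P_\theta(s)$ and $-x_\theta(s)/2\le h\le1$,
\begin{equation}
x_\theta(s+h)\le x_\theta(s)+2(1+p)h+O(h^2).\label{shift}
\end{equation}
\end{Lemma}
\begin{IEEEproof}
The area between two monotone graphs can be computed along either axis. Hence \eqref{sandH} and~\eqref{levelLip} give
\begin{align*}
\int_0^1(x_\theta(s)-x_\theta^n)^+\d\theta&=\int_0^{\bar x}(H-H^n)^+\d x\le c_0\,\E|Z|/\sqrt n,\\
\int_0^1(x^n_\theta-x_\theta(s+\delta))^+\d\theta&=\int_0^{\bar x}\big(H^n(x,s,v)-H(x,s+\delta)\big)^+\d x\le\bar x\,\Phi(-\sqrt{\ln n}),
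\end{align*}
which proves~\eqref{area}. For~\eqref{shift}, replace $p$ by the power $p'$ with $\lambda_\ell\C(p')=\lambda_\ell\C(p)+h$. The next state is unchanged if the energy changes by $\lambda_\ell(p'-p)=2(1+p)h+O(h^2)$. If no such $p'\ge0$ exists, then $h<0$ and $p=O(|h|)$, and we use~\eqref{cone} with $y=2|h|$ instead.
\end{IEEEproof}

When $\mu$ has a bounded density component $f$, let $G_\ell(b,s)\triangleq\int f(e)H_\ell(b+\lambda_\ell e,s)\,\d e$, and define $G^n_\ell$ likewise. With $F_f(e)\triangleq\int_{-\infty}^ef$, Fubini's theorem gives
\begin{equation}
G_\ell(b,s)=\int_0^1F_f\Big(\frac{x_\theta(s)-b}{\lambda_\ell}\Big)\d\theta.\label{layer}
\end{equation}
The same formula relates $G_\ell^n$ to $x^n_\theta$, up to $\mathrm e^{-n/2}$. By \eqref{levelLip} and~\eqref{area},
\begin{equation}
G_\ell\text{ is Lipschitz, and }G^n_\ell-G_\ell=O(\delta)\text{ uniformly.}\label{GLip}
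\end{equation}

The last two blocks can be solved explicitly. Let $\Lambda\triangleq\lambda+\lambda_K$ and $s>0$. By concavity, the powers that deliver rate $s$ with least total energy, subject to $\lambda p_1\le x$, are given by
\[
p_1^*\triangleq\min\{x/\lambda,\ \C^{-1}(s/\Lambda)\},\qquad\lambda\C(p_1^*)+\lambda_K\C(p_2^*)=s .
\]
Therefore $p_1^*$ is optimal in~\eqref{DP} for $\ell=K-1$, and
\begin{equation}
H_{K-1}(x,s)=\Pr\{E_K<\tau\},\qquad\tau=\tau(x,s)\triangleq(\lambda p_1^*+\lambda_Kp_2^*-x)/\lambda_K.\label{tau}
\end{equation}
The least total energy is nonincreasing in $x$. Hence $\tau$, which is continuous, decreases in $x$ with slope at most $-1/\lambda_K$.

\section{Proof of Theorem~\ref{thmDensity}}\label{secDensity}
Here $U_\ell=G_\ell$, so $F$ is continuous. Put $r=Q(\varepsilon)$. Then $r>0$ and $F(r)=\varepsilon$. By Theorem~\ref{thmNormal}, it suffices to show that for $s$ near $r$,
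\[
F_n(s)=F(s)+O(1/n)\qquad\text{and}\qquad|F(s)-\varepsilon|\ge c|s-r| .
\]

\noindent\textbf{Averaging Out the Noise}\\
By \eqref{DP} and~\eqref{FDP}, the first claim follows if $U^n_{K-1}-U_{K-1}=O(1/n)$ uniformly. Let $t=Z/\sqrt n$. We may assume that $|t|$ is below any fixed constant, at an exponentially small cost.

If $s\le0$, then $U_{K-1}=0$. Spending each arrival within its own block fails only if $E_{K-1}$ and $E_K$ are both $O(|t|)$, which has probability $O(1/n)$.

Now let $s>0$. We may assume $x\le\bar x$. Then $H^n_{K-1}(x,s,v)$ is the least value of $\Pr\{T<0\}$, where
\[
T\triangleq\lambda\C(p_1)+\lambda_K\C(p_2)-s+t\,\sigma\big(v+\lambda\V(p_1)+\lambda_K\V(p_2)\big).
\]
Let $\sigma^*$ be the value of $\sigma$ at $p^*=(p_1^*,p_2^*)$, and let $\beta\triangleq\lambda_K\C'(p_2^*)$, which is bounded away from zero.

We have $\C'(p_1^*)\ge\C'(p_2^*)$, with strict inequality only if $p_1^*=x/\lambda\ge p_1$. Also $\lambda(p_1-p_1^*)+\lambda_K(p_2-p_2^*)\le\lambda_K(E_K-\tau)$. If $E_K\le\tau+1$, all powers are bounded, so strong concavity of $\C$ gives
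\[
T\le\beta(E_K-\tau)-c\|p-p^*\|^2+t\sigma^*+c'|t|\,\|p-p^*\|\le\beta(E_K-\tau)+t\sigma^*+O(t^2).
\]
Thus every choice of powers fails when $E_K<\tau-t\sigma^*/\beta-c't^2$, for a suitable $c'$.

Conversely, choose $p_1=p_1^*$ and $p_2=p_2^*+y$, where $y=\min\{E_K-\tau,y_0\}$ and $y_0>0$ is a small constant. This choice is feasible, and
\[
T\ge\beta y-y^2+t\sigma^*-c'|t|\,|y| .
\]
The right side is increasing in $y\le y_0$. So this choice succeeds when $E_K\ge\tau-t\sigma^*/\beta+c't^2$, again for a suitable $c'$. Since $f$ is bounded, we conclude that
\[
H^n_{K-1}(x,s,v)=\E\big[F_f(\tau-t\sigma^*/\beta)\big]+O(1/n).
\]
The law of $t$ is symmetric, and $|F_f(\tau+h)+F_f(\tau-h)-2F_f(\tau)|$ is at most $h$ times the variation of $f$ on $[\tau-h,\tau+h]$. Therefore
\[
|H^n_{K-1}-H_{K-1}|\le c\,\E\Big[|t|\operatorname{TV}\big(f;[\tau-c|t|,\tau+c|t|]\big)\Big]+O(1/n).
\]
Now put $x=b+\lambda E_{K-1}$. By the slope bound after~\eqref{tau}, $\tau$ has a bounded density, so the variation term has mean $O(|t|)$ given $t$. Hence $U^n_{K-1}-U_{K-1}=O(1/n)$.

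\noindent\textbf{Bounding the Slope of the Outage Function}\\
We show by backward induction that for each $\eta\in(0,1/2)$ there is a $c>0$ such that
\begin{equation}
U_\ell(b,s)\in[\eta,1-\eta]\ \Longrightarrow\ U_\ell(b,s)-U_\ell(b,s-h)\ge ch\quad\text{for }0\le h\le c.\label{slope}
\end{equation}
The case $\ell=1$ gives the second claim. For $\ell=K$, we have $U_K=F_f(\C^{-1}(s/\lambda_K)-b/\lambda_K)$, and $f$ is bounded below between any two fixed quantiles.

Let $\ell<K$ and $\psi(e)\triangleq H_\ell(b+\lambda e,s)$. The function $H_\ell$ is Lipschitz in $s$ by~\eqref{GLip}, and hence in $x$ by~\eqref{cone}. So $\psi$ is monotone and uniformly Lipschitz.

Consider the interval $I$ on which $\psi\in[\eta/2,1-\eta/2]$. Suppose $\mu(I)<\eta/4$. Since $\E[\psi(E_\ell)]\in[\eta,1-\eta]$, there is mass at least $\eta/4$ on each side of $I$. Then $I$ lies between two fixed quantiles and has length bounded below. So $\mu(I)$ is bounded below in either case. For $e\in I$, keep the power that is optimal for $s$ and apply~\eqref{slope} to $U_{\ell+1}$. For $e\notin I$, use monotonicity. This proves~\eqref{slope} for $\ell$.

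\section{Proof of Theorem~\ref{thmAtoms} via Perturbation of Optimal Plans}\label{secAtoms}
\subsection{Prerequisites}
An arrival from the density smooths the value function, by~\eqref{GLip}. We therefore optimize jointly over all decisions up to the next such arrival.

Fix a block $\ell$ and a state $z=(x,s,v)$. Consider the tree whose nodes $u$ are the strings of atoms of length $0,\ldots,K-\ell$. Node $u$ stands for block $\ell+|u|$ when the arrivals after block $\ell$ are $u$. Let $\mu_u$ be the probability of that string and $\lambda_u\triangleq\lambda_{\ell+|u|}$.

A \emph{plan} $p$ assigns a power $p_u\ge0$ to each node. It determines the state $z_u=(b_u,s_u,v_u)$ at the end of each node. We require $b_u\ge0$, with equality at the leaves. The plans form a compact convex set, and each $s_u$ is convex in $p$. A leaf \emph{succeeds} if $s_u\le0$ and is \emph{tight} if $s_u=0$. Unrolling~\eqref{DP} shows that $H(x,s)$ is the minimum of the \emph{cost}
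\begin{equation}
J(p)+\sum_{\text{leaves }u}\mu_u\mathbf 1\{s_u>0\},\qquad J(p)\triangleq\sum_{\text{inner }u}\mu_uG_{\ell+|u|+1}(b_u,s_u).\label{cost}
\end{equation}

The \emph{$n$-cost} is obtained by replacing $G$ with $G^n$ and the indicator with $\Phi(s_u\sqrt n/\sigma(v_u))$. Its minimum is $H^n(z)+O(\mathrm e^{-cn})$. Indeed, $\lambda_K\C(p)+t\sigma(v+\lambda_K\V(p))$ is nondecreasing in $p$ for $|t|\le\sqrt{v_0}$, so emptying the battery at the leaves costs at most $\Pr\{|Z|>\sqrt{nv_0}\}$.

For a nonempty set $A$ of leaves, let $\rho_A(x)$ be the largest rate that one plan can deliver at all leaves of $A$. It is continuous and strictly increasing in $x$, by the arguments used for~\eqref{cone}. Call $(x,s)$ \emph{critical} if $s=\rho_A(x)$ for some $A$. Each $s$ has finitely many critical $x$, and each $x$ has finitely many critical $s$.

\begin{Lemma}\label{lemMargin}
Suppose $(x,s)$ is not critical.
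\begin{enumerate}
\item[(a)] $H$ is Lipschitz near $(x,s)$.
\item[(b)] Let $z_n\to z$, let $p_n$ minimize the $n$-cost at $z_n$, and suppose $p_n\to p$. Then $p$ minimizes the cost at $z$. At each tight leaf $u$ of $p$, the remaining rate under $p_n$ satisfies
\begin{equation}
s_{u,n}\le-(1-o(1))\,\sigma(v_u)\,\delta.\label{margin}
\end{equation}
\end{enumerate}
\end{Lemma}
\begin{IEEEproof}
(a) Take an optimal plan at a nearby point $(x',s')$, and let $A$ be its set of successful leaves. If $A$ is nonempty, then $\rho_A(x')\ge s'$, and hence $\rho_A(x')\ge s'+c$ because $(x,s)$ is not critical. Mix the plan with a maximizer for $\rho_A(x')$, giving the latter weight $h/c$. All leaves of $A$ then succeed for the target $s'+h$, and $J$ changes by $O(h)$. If $A$ is empty, keep the plan. So $H$ is Lipschitz in $s$, and by~\eqref{cone} also in $x$.

(b) Put $\varphi_{u,n}\triangleq\Phi(s_{u,n}\sqrt n/\sigma(v_{u,n}))$, and let $m$ be the total weight of the leaves that fail under $p$. By \eqref{GLip}, \eqref{sandH} with $t=\delta$, and (a),
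\begin{equation}
J(p_n)+m+\sum_{\text{tight }u}\mu_u\varphi_{u,n}\le H^n(z_n)+O(\delta)\le H(x_n,s_n)+O(\delta).\label{phiBound}
\end{equation}
Here $J(p_n)+m$ tends to the cost of $p$, and the right side tends to $H(x,s)$. So $p$ is optimal and $\varphi_{u,n}\to0$. In particular $s_{u,n}<0$ at the tight leaves, so $J(p_n)+m$ is the cost of $p_n$, which is at least $H(x_n,s_n)$. Now~\eqref{phiBound} gives $\varphi_{u,n}=O(\delta)$. This implies~\eqref{margin}, because $\ln\Phi(-y)\sim-y^2/2$ and $\ln\delta\sim-\frac12\ln n$.
\end{IEEEproof}

We will also use the decomposition
\begin{equation}
F(s)=G_1(0,s)+\sum_{a\in\mathcal A}\mu_aH_1(\lambda a,s)\label{top}
\end{equation}
and its counterpart for $F_n$.

\subsection{Proof of part (i)}
We claim that $F_n(r+S_n/\sqrt n)\to\Psi_r(S)$ whenever $S_n\to S$. In~\eqref{Psi} we may assume that both policies empty the battery in the last block, and that $\pi$ acts optimally from the first arrival outside $\mathcal A$ onward. The infimum then splits according to~\eqref{top}. For each atom $a$, it becomes an infimum over plans $p,p'$ at $(\lambda a,r,0)$ and $t\ge0$ of the cost of $p$ plus the Gaussian terms of its tight leaves.

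Given $(p,p',t)$, the $n$-cost of the plan $p+t(p'-p)/\sqrt n$ at the target $r+S_n/\sqrt n$ converges to this expression, by~\eqref{GLip} and Taylor's theorem. This proves the upper bound.

Conversely, let $p_n$ minimize the $n$-cost, and pass to a subsequence with $p_n\to p$. By concavity, the rate of a tight leaf of $p$ under $p_n$ is at most $r+\sum_\ell\lambda_\ell\C'(p_\ell)(p_{n,\ell}-p_\ell)$. So the $n$-cost of $p_n$ is at least the expression for $(p,p_n,\sqrt n)$, up to $o(1)$. This proves the claim.

The function $\Psi_r$ is nondecreasing. By~\eqref{sandF}, $\Psi_r(S)\le F(r)+\Phi(S)$ for $S<0$, and $\Psi_r(S)\ge F(r+)\Pr\{|Z|<S\}$ for $S>0$. Hence $S_\varepsilon$ is finite. Unless $\varepsilon$ is one of the countably many values that $\Psi_r$ takes on an interval, we have $\Psi_r<\varepsilon$ to the left of $S_\varepsilon$ and $\Psi_r>\varepsilon$ to the right. Theorem~\ref{thmNormal} now gives (i).

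\subsection{The coefficient $\kappa_\varepsilon$}
We perturb a plan while keeping its active constraints active, as is usual in parametric optimization~\cite{BoS}. A direction $y=(\dot x,\dot s)$ for the state and a direction $\dot p$ for the plan induce
\[
\dot b_u\triangleq\dot x-\sum_{w\preceq u}\lambda_w\dot p_w,\qquad\dot s_u\triangleq\dot s-\sum_{w\preceq u}\lambda_w\C'(p_w)\dot p_w,
\]
where the sums run over the path from the root to $u$. Consider the following linear system for $\dot p$:
\begin{equation}
\dot p_u=0\text{ if }p_u=0,\qquad\dot b_u=0\text{ if }b_u=0,\qquad\dot s_u=-t\,\sigma(v_u)\text{ if $u$ is a tight leaf.}\label{system}
\end{equation}

\begin{Definition}\label{defRegular}
A point $(x,s)$ is \emph{regular} for block $\ell$ if it is not critical and~\eqref{system} is solvable for every optimal plan, every $v$ and every $(\dot x,\dot s,t)$. When $x=0$, only $\dot x=0$ is required. The rate $r$ is \emph{nondegenerate} if both of the following hold:
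\begin{enumerate}
\item[1.] The point $(\lambda a,r)$ is regular for block $1$ for each $a\in\mathcal A$.
\item[2.] For each block and each $s$, the point $(x,s)$ is regular for almost every $x$.
\end{enumerate}
\end{Definition}

The next lemma is proved in Appendix~\ref{appRegular}.
\begin{Lemma}\label{lemRegular}
If $|\mathcal A|=1$ or $K\le3$, then for each block the points that are not regular lie on finitely many graphs of strictly increasing functions $x\mapsto s$, and these graphs do not depend on $r$.
\end{Lemma}

Let $r$ be nondegenerate. For $\ell=K,\ldots,1$, define at regular points
\begin{equation}
\Omega_\ell(x,s,v;\dot x,\dot s)\triangleq\inf\sum_{\text{inner }u}\mu_uD_{\ell+|u|+1}(z_u;\dot b_u,\dot s_u),\label{Omega}
\end{equation}
where the infimum is over optimal plans and solutions of~\eqref{system} with $t=1$. In particular, $\Omega_K=0$. Next, with $x_\theta=x_\theta(s)$, define
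\begin{align}
\xi_\theta&\triangleq\begin{cases}\Omega_\ell(x_\theta,s,v;0,\dot s)\big/\,|\partial_xH_\ell(x_\theta,s)|&\text{if }H_\ell(x_\theta,s)=\theta,\\[2pt] \min_{p\in\mathcal P_\theta(s)}2(1+p)\dot s&\text{if }H_\ell(x_\theta,s)<\theta,\end{cases}\label{xi}\\
D_\ell(b,s,v;\dot b,\dot s)&\triangleq\int_0^1\frac1{\lambda_\ell}f\Big(\frac{x_\theta-b}{\lambda_\ell}\Big)(\xi_\theta-\dot b)\,\d\theta.\label{D}
\end{align}
The proof below shows that the integrand is defined almost everywhere and is integrable. Finally, set
\begin{equation}
\kappa_\varepsilon\triangleq\frac{B}{F'(r)},\qquad B\triangleq D_1(0,r,0;0,0)+\sum_{a\in\mathcal A}\mu_a\Omega_1(\lambda a,r,0;0,0).\label{kappa}
\end{equation}
Every tight leaf reached from the initial state has total rate $r$, so $\sigma(v_u)=\sqrt{v_u}$ there. Thus $\kappa_\varepsilon$ does not depend on $v_0$.

\subsection{Proof of parts (ii) and (iii)}
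Minimizers of the $n$-cost need not lie within $O(\delta)$ of an optimal plan. The induction therefore needs a lower bound that holds at moving base points.

\begin{Definition}
A pair $(\Gamma^n,\Gamma)$ has the \emph{expansion} $D$ at $z$ if $D$ is finite and the following holds. Whenever $z_n,z'_n\to z$ and $(z_n-z'_n)/\delta\to y$ in the first two coordinates,
\begin{align}
\liminf_n\frac{\Gamma^n(z_n)-\Gamma(z'_n)}{\delta}&\ge D(y),\label{expLow}\\
\limsup_n\frac{\Gamma^n(z_n)-\Gamma(z'_n)}{\delta}&\le D(y)\qquad\text{if }z'_n=z\text{ for all }n.\label{expUp}
\end{align}
\end{Definition}

If $\Gamma$ has a two-sided derivative $g$ at $z$ in a direction $y'$, then
\begin{equation}
D(y+y')=D(y)+g.\label{affine}
\end{equation}
Indeed, take $z_n=z+\delta(y+y')$, so that $(\Gamma^n(z_n)-\Gamma(z))/\delta\to D(y+y')$. Then~\eqref{expLow} with $z'_n=z+\delta y'$ gives $D(y+y')-g\ge D(y)$. Replacing $(y,y')$ by $(y+y',-y')$ gives the reverse inequality.

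\begin{Lemma}\label{lemExpand}
Let $r$ be nondegenerate. For every $\ell$, the pair $(G^n_\ell,G_\ell)$ has the expansion $D_\ell$ at every state, and $(H^n_\ell,H_\ell)$ has the expansion $\Omega_\ell$ at every regular state. In the second statement, when $x=0$, only sequences with zero energy are considered.
\end{Lemma}
\begin{IEEEproof}
We use backward induction. Assume the statement about $G$ for all later blocks; for $\ell=K$ there is nothing to assume.

\noindent\textbf{Adding the Margins}\\
Fix a regular $z$, and put $y_n\triangleq(z_n-z'_n)/\delta\to y$. Let $p$ be optimal and let $\dot p$ solve~\eqref{system} for $(y,1)$. The system is linear and always solvable. So for any $t_n\to1$, it has solutions $\dot p_n\to\dot p$ for $(y_n,t_n)$.

Suppose $z'_n=z$. Then $p+\delta\dot p_n$ is a plan at $z_n$ for large $n$, because zero powers and empty batteries are unchanged and the other constraints are strict. At a tight leaf, the remaining rate is $-t_n\sigma(v_u)\delta+O(\delta^2)$. If $t_n\downarrow1$ slowly enough, this leaf contributes at most $\Phi(-\sqrt{\ln n})=o(\delta)$ to the $n$-cost. The other leaves contribute their indicators, up to $O(\mathrm e^{-cn})$. Applying~\eqref{expUp} at the inner nodes and taking the infimum proves~\eqref{expUp} for $H$. The quotient in~\eqref{expUp} is bounded below by~\eqref{sandH} and Lemma~\ref{lemMargin}(a), so $\Omega_\ell$ is finite.

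\noindent\textbf{Removing the Margins}\\
Now let $z'_n$ be arbitrary, and let $p_n$ minimize the $n$-cost at $z_n$. Pass to a subsequence that attains the lower limit in~\eqref{expLow} and along which $p_n\to p$. By Lemma~\ref{lemMargin}, $p$ is optimal. Choose $\dot p$ and $\dot p_n$ for this $p$ as above.

Then $p'_n\triangleq p_n-\delta\dot p_n$ is a plan at $z'_n$, because the powers and battery levels that tend to zero are left unchanged. At a tight leaf of $p$, its remaining rate is
\[
s_{u,n}+t_n\sigma(v_u)\delta+o(\delta).
\]
By~\eqref{margin}, this is nonpositive if $t_n\uparrow1$ slowly enough. So $p'_n$ fails only at the leaves where $p$ fails. Writing $z_{u,n}$ and $z'_{u,n}$ for the states under $p_n$ and $p'_n$, we obtain
\[
H^n(z_n)-H(z'_n)\ge\sum_{\text{inner }u}\mu_u\big[G^n_{\ell+|u|+1}(z_{u,n})-G_{\ell+|u|+1}(z'_{u,n})\big]-o(\delta).
\]
Since $(z_{u,n}-z'_{u,n})/\delta\to(\dot b_u,\dot s_u)$, applying~\eqref{expLow} at the inner nodes proves~\eqref{expLow} for $H$.

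\noindent\textbf{Integrating over the Level Curves}\\
Let $z=(b,s,v)$, let $z_n,z'_n\to z$ with $(z_n-z'_n)/\delta\to(\dot b,\dot s)$, and put
\[
\Delta_n(\theta)\triangleq\big[x^n_\theta(s_n,v_n)-x_\theta(s'_n)\big]/\delta .
\]
The distance in~\eqref{area} at $(s_n,v_n)$, divided by $\delta$, tends to zero in $L^1$. Arguing along subsequences, we may assume that it tends to zero almost everywhere. By~\eqref{levelLip}, $\Delta_n$ is uniformly bounded apart from this term. Thus~\eqref{layer} and the continuity of $f$ give
\[
\frac{G^n(z_n)-G(z'_n)}{\delta}=\int_0^1\frac1{\lambda_\ell}f\Big(\frac{x_\theta-b}{\lambda_\ell}\Big)\big(\Delta_n(\theta)-\dot b\big)\,\d\theta+o(1).
\]
Levels with $x_\theta=0$ contribute nothing, because $f$ vanishes on $(-\infty,0]$. By Fatou's lemma, it remains to show for almost every other $\theta$ that $\liminf\Delta_n\ge\xi_\theta$, and that $\limsup\Delta_n\le\xi_\theta$ when $z'_n=z$. This also shows that $\xi_\theta$ is measurable and essentially bounded on these levels.

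\emph{Levels with $H(x_\theta,s)=\theta$.} Outside a finite set, $H(\cdot,s)$ is locally Lipschitz. It therefore maps null sets, and the set where its derivative vanishes, to null sets. So for almost every such $\theta$, the point $(x_\theta,s)$ is regular and $g\triangleq-\partial_xH(x_\theta,s)$ exists and is positive. By~\eqref{affine},
\[
\Omega_\ell(x_\theta,s,v;\dot x,\dot s)=g\,(\xi_\theta-\dot x).
\]
If $\dot x>\xi_\theta$ and $z'_n=z$, then~\eqref{expUp} gives $H^n(x_\theta+\delta\dot x,s_n,v_n)<\theta$ for large $n$, so $\Delta_n\le\dot x$. If $\dot x<\xi_\theta$, put $x_n\triangleq x^n_\theta(s_n,v_n)$, which tends to $x_\theta$. Then~\eqref{expLow} gives
\[
H(x_n-\delta\dot x,s'_n)<H^n(x_n,s_n,v_n)\le\theta
\]
for large $n$, so $\Delta_n\ge\dot x$.

\emph{Levels with $H(x_\theta,s)<\theta$.} Choose $p_n\in\mathcal P_\theta(s_n)$. By~\eqref{shift},
\[
\Delta_n\ge\frac{x_\theta(s_n)-x_\theta(s'_n)}{\delta}-o(1)\ge2(1+p_n)\dot s-o(1).
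\]
All limit points of $p_n$ lie in $\mathcal P_\theta(s)$, by lower semicontinuity. Hence $\liminf\Delta_n\ge\xi_\theta$.

For the upper bound, let $z'_n=z$ and take $\theta'\in(H(x_\theta,s),\theta)$, so that $x_{\theta'}=x_\theta$. Choose $c$ with $\Phi(-c)\le\theta-\theta'$. By \eqref{sandH} and~\eqref{shift},
\[
x^n_\theta(s_n,v_n)\le x_{\theta'}(s_n+c/\sqrt n)\le x_\theta+\delta\xi_{\theta'}+o(\delta).
\]
Within each jump of $H(\cdot,s)$, the set $\mathcal P_\theta(s)$ increases with $\theta$. So $\xi_\theta$ is monotone there, and hence continuous almost everywhere. Letting $\theta'\uparrow\theta$ completes the induction.
\end{IEEEproof}

By Lemma~\ref{lemExpand}, \eqref{top} and~\eqref{affine}, whenever $h_n\to h$,
\begin{equation}
F_n(r+h_n\delta)=\varepsilon+\big(B+hF'(r)\big)\delta+o(\delta).\label{final}
\end{equation}
The coefficient of $\delta$ changes sign at $h=-\kappa_\varepsilon$, so Theorem~\ref{thmNormal} gives the expansion in (ii). The left inequality in~\eqref{sandF} gives $F_n(r)\ge\varepsilon-O(n^{-1/2})$, and hence $\kappa_\varepsilon\ge0$.

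The first claim of (iii) follows from Lemma~\ref{lemRegular}. By~\eqref{top} and Lemma~\ref{lemMargin}(a), $F$ is locally Lipschitz outside a finite set. So almost every $\varepsilon$ either lies inside a jump of $F$ or equals $F(r)$ at a nondegenerate $r$ with $F'(r)>0$. This proves the second claim.

\begin{Remark}\label{remMult}
Suppose the functions $G$ are differentiable at the states $z_u$, and an optimal plan has Lagrange multipliers $\nu_u$ for the constraints $s_u\le0$ at its tight leaves. By \eqref{affine} and~\eqref{system}, the sum in~\eqref{Omega} at $y=0$ equals
\[
\sum_{\text{tight }u}\nu_u\sigma(v_u)+\sum_{\text{inner }u}\mu_uD_{\ell+|u|+1}(z_u;0,0).
\]
Thus each tight leaf contributes its multiplier times its standard deviation. The jumps of $H$ contribute nothing, because the second line of~\eqref{xi} vanishes when $\dot s=0$.
\end{Remark}

\section{Proof of Theorem~\ref{thmGeneral}}\label{secGeneral}
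\subsection{Proof of part (i)}
The monotone function $Q$ is differentiable at almost every $\varepsilon$. Fix such an $\varepsilon$, so that $C_\varepsilon=Q(\varepsilon)$.

\noindent\textbf{Obtaining the Lower Bound}\\
We may assume $C_\varepsilon>0$. Let $r_n\triangleq Q(\varepsilon-n^{-1/2})-1/n$. Then $r_n=C_\varepsilon-O(n^{-1/2})$, and some policy has $\Pr\{R^\pi<r_n\}\le\varepsilon-n^{-1/2}$. Modify this policy so that it stops spending once the accumulated rate reaches $r_n$. Whenever it succeeds, $R^\pi=r_n$, and the concavity of $\bar V$ gives $V^\pi\le\bar V(r_n)\le\bar V(C_\varepsilon)$. Therefore
\[
F_n\Big(r_n-\delta\sqrt{\bar V(C_\varepsilon)}\Big)\le\varepsilon-\frac1{\sqrt n}+\Phi(-\sqrt{\ln n})\le\varepsilon-\frac1{2\sqrt n},
\]
and Theorem~\ref{thmNormal} gives the lower bound.

\noindent\textbf{Obtaining the Upper Bound}\\
Let $T$ be independent of $Z$ with $\Pr\{T<r\}=F(r)$ for all $r$, and let $Q_k$ be the quantile function of $T+2^{-k/2}|Z|$. By Theorem~\ref{thmNormal} and~\eqref{sandF}, for $2^k\le n<2^{k+1}$,
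\[
\ln M^*_{n,\varepsilon}\le nQ_k(\varepsilon+c2^{-k})+O(\ln n).
\]
Among all couplings of two real random variables, the quantile coupling minimizes the mean of any convex function of their difference~\cite{CSS}. Hence
\[
\int_0^1\exp\big(2^k(Q_k(u)-Q(u))^2/4\big)\,\d u\le\E\big[\mathrm e^{Z^2/4}\big]=\sqrt2 .
\]
So the set where $Q_k-Q>2^{-k/2}\sqrt{8\ln k}$ has measure at most $\sqrt2/k^2$. Apply the Borel--Cantelli lemma to these sets shifted by $c2^{-k}$. For almost every $\varepsilon$, we obtain $Q_k(\varepsilon+c2^{-k})\le Q(\varepsilon)+O(2^{-k/2}\sqrt{\ln k})$, which is the upper bound.

\subsection{Proof of part (ii)}
Let $r=\C(a)-h$ with $h>0$ small. No constant in this subsection depends on $h$. The tree at $(\lambda a,r)$ is a path with $K\ge3$ nodes, and a plan is a vector $(p_1,\ldots,p_K)$ with $\sum_\ell\lambda_\ell p_\ell=a$. The only critical rate is $\C(a)$, so $F$ is locally Lipschitz below $\C(a)$.

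A plan whose leaf fails costs at least $\alpha^{K-1}$, whereas the constant plan succeeds and costs at most $1-\alpha^{K-1}$. So every optimal plan succeeds. By strong concavity, the rate of a plan is at most $\C(a)-c\sum_\ell(p_\ell-a)^2$. Hence every optimal plan satisfies
\begin{equation}
p_\ell=a+O(\sqrt h)\qquad\text{for all }\ell.\label{nearFlat}
\end{equation}

\noindent\textbf{Showing That the Outage Function Is Steep}\\
Take an optimal plan. Lower $p_{K-2}$ by a small $y>0$, raise $p_{K-1}$ by $y$, and lower the target by $c'y\sqrt h$. The result is a plan. By~\eqref{nearFlat}, for $c'$ large and $y$ small, no remaining rate increases and no battery level changes, except at the end of block $K-2$.

At that node, the state $(b,s)$ gains $\lambda y$ in energy and at most $\lambda\C'(p_{K-2})y+O(y^2)$ in remaining rate. Apply \eqref{layer} and~\eqref{shift} to block $K-1$, with the power $p_1^*(x_\theta,s)\in\mathcal P_\theta(s)$. The value of $G_{K-1}$ increases by at most
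\[
y\int_0^1f\Big(\frac{x_\theta(s)-b}{\lambda}\Big)\frac{p_1^*(x_\theta(s),s)-p_{K-2}}{1+p_{K-2}}\,\d\theta+o(y).
\]
As $h\to0$, we have $(b,s,p_{K-2})\to(0,\Lambda\C(a),a)$. The integral therefore tends to
\[
-\frac1{1+a}\int_0^1f(x_\theta/\lambda)\,(a-x_\theta/\lambda)^+\,\d\theta,\qquad x_\theta=x_\theta(\Lambda\C(a)).
\]
This limit is strictly negative. Indeed, $\tau(\lambda a,\Lambda\C(a))=a$ and $f>0$ near $a$. By~\eqref{tau}, $H_{K-1}(\lambda e,\Lambda\C(a))$ is then strictly decreasing for $e$ just below $a$, so $x_\theta/\lambda$ lies in that range for an interval of $\theta$.

Thus lowering the target by $c'y\sqrt h$ lowers the outage probability by at least $cy$. So $F$ is strictly increasing just below $\C(a)$, and
\begin{equation}
F'(r)\ge c/\sqrt h\label{steep}
\end{equation}
wherever the derivative exists. Since $F$ is left-continuous, these rates correspond to an interval $(\varepsilon_1,\varepsilon_0)$ with $0<\varepsilon_0\le1-\alpha^K$. By Theorem~\ref{thmAtoms}(iii), part (ii) of that theorem applies to almost every $\varepsilon$ in this interval.

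\noindent\textbf{Showing That the Full Margin Must Be Paid}\\
Put $\sigma_h\triangleq\sqrt{\V(a)}-c'\sqrt h$ with $c'$ large. By Lemma~\ref{lemMargin}(b) and~\eqref{nearFlat}, for large $n$ a minimizer of the $n$-cost at $(\lambda a,r,0)$ succeeds even for the target $r+\sigma_h\delta$. Using~\eqref{GLip} for all terms that involve $G$, we obtain
\[
F(r+\sigma_h\delta)\le F_n(r)+c\delta .
\]
Comparing with~\eqref{final} gives $B\ge\sigma_hF'(r)-c$. By~\eqref{steep}, it follows that $\kappa_\varepsilon\ge\sqrt{\V(a)}-O(\sqrt h)$.

On the other hand, $Q$ is differentiable at $\varepsilon$, so the lower bound in part (i) gives $\kappa_\varepsilon\le\sqrt{\bar V(r)}\le\sqrt{\V(a)}$. Letting $h\downarrow0$ completes the proof.

\section{Concluding Remarks and Future Work}\label{secEnd}
When the coherence time is proportional to the blocklength, both the $\varepsilon$-capacity and the speed of convergence to it are governed by causal power control. A law with both an atom and a density can force a backoff of order $\sqrt{n\ln n}$, because the source must protect arrival sequences that it has planned to serve with nothing to spare.

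Several questions are not settled here. We do not determine $C_\varepsilon$ at the discontinuities of $Q$, the coefficient of $\ln n$ in Theorem~\ref{thmDensity}, or the exact order of the backoff when $\kappa_\varepsilon=0$. For several atoms and $\lambda<1/3$, nondegeneracy remains an assumption in Theorem~\ref{thmAtoms}(ii). It would also be of interest to extend that theorem to densities with jumps.

\appendices
\section{Proof of Lemma~\ref{lemAngle}}\label{appAngle}
We use the following consequence of the Koml\'os--Major--Tusn\'ady theorem~\cite{KMT}. Let $S_m$ be a sum of $m$ i.i.d.\ variables with mean $0$, variance $1$ and a moment generating function that is finite near $0$. Then $S_m$ can be coupled with a standard normal $Z_1$ so that $\Pr\{|S_m-\sqrt mZ_1|>c\ln m\}\le c/m$.

Let $N_0\triangleq\langle N,u\rangle$ and $\chi\triangleq\|N\|^2-N_0^2$. Then $\chi$ is chi-squared with $m-1$ degrees of freedom and is independent of $N_0$. So there is a standard normal $Z_1$, independent of $N_0$, such that with probability $1-O(1/m)$,
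\[
\chi=m+\sqrt{2m}\,Z_1+O(\ln m)\qquad\text{and}\qquad|N_0|,|Z_1|\le\sqrt{2\ln m}.
\]
On this event, $\|Y\|^2=m(1+p)+2\sqrt{mp}\,N_0+\sqrt{2m}\,Z_1+O(\ln m)$. Expanding the logarithms gives, uniformly in $p$,
\[
\imath(u,Y)=\frac m2\ln\frac{\|Y\|^2}{\chi}=m\C(p)+\sqrt m\,\frac{\sqrt p\,N_0-pZ_1/\sqrt2}{1+p}+O(\ln m).
\]
The last fraction is normal with mean $0$ and variance $\V(p)$.

\section{Proof of Lemma~\ref{lemRegular}}\label{appRegular}
The critical points lie on graphs of the stated kind. We show that outside finitely many more such graphs, \eqref{system} is solvable for every plan, whether optimal or not.

A change in a positive amount of stored energy can be absorbed, on each branch, at the first later node with positive power. Such a node exists because the leaves empty the battery. So the first two conditions in~\eqref{system} can always be met. It remains to adjust the rates of the tight leaves.

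\noindent\textbf{One Tight Leaf}\\
Cut the path to this leaf after each node with $b_u=0$. Suppose one piece contains two unequal positive powers. Moving energy between them, and absorbing the effect on the side branches, preserves the first two conditions and changes the rate of the leaf to first order. So~\eqref{system} is solvable.

Otherwise the positive powers are equal within each piece. Given the leaf and the pattern of zero powers and empty batteries along its path, the rate $s$ is then a function of $x$. This function is strictly increasing for $x>0$, and there are finitely many patterns.

This settles the case $|\mathcal A|=1$, in which there is only one leaf. It also settles trees of depth at most one, since sibling leaves have different rates.

\noindent\textbf{Three Blocks}\\
It remains to consider $K=3$ and $\ell=1$. Let $p$ be the power at the root and $b=x-\lambda p$. Each child of the root has at most one tight leaf. Call a tight leaf \emph{free} if its last two powers are positive and unequal and the battery between them is not empty. The rate of a free leaf can be adjusted without affecting any other tight leaf.

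For a tight leaf that is not free, either block $2$ empties the battery, or block $2$ has zero power, or the last two powers are equal. In each case, the last two blocks deliver the rate
\[
\gamma(b)=\omega\,\C(\alpha_1+b/\omega)+(\Lambda-\omega)\,\C(\alpha_2),
\]
where $\omega$ equals $\lambda$, $\lambda_3$ or $\Lambda$ respectively, and $(\alpha_1,\alpha_2)$ belongs to a finite set. The derivative $\gamma'$ determines $\omega$ and $\alpha_1$. So leaves with the same function $\gamma$ have the same $v_u$.

Two different functions of this form agree at no more than two values of $b$, because their derivatives either coincide or meet at most once. If two such functions occur among the tight leaves, then $b$ belongs to a finite set, and $s=\gamma(b)+\lambda\C((x-b)/\lambda)$ lies on one of finitely many increasing graphs.

Otherwise all tight leaves that are not free share one function $\gamma$. If $p>0$ and $b>0$, they impose the single equation
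\[
\dot s-\lambda\C'(p)\dot p-\gamma'(b)(\dot x-\lambda\dot p)=-t\,\sigma(v_u),
\]
which is solvable unless $\C'(p)=\gamma'(b)$. In the three remaining cases $p=0$, $b=0$ and $\C'(p)=\gamma'(b)$, the rate $s$ equals
\[
\gamma(x),\qquad\lambda\C(x/\lambda)+\gamma(0)\qquad\text{and}\qquad\max_{0\le p\le x/\lambda}\big[\lambda\C(p)+\gamma(x-\lambda p)\big],
\]
respectively. Each of these is strictly increasing in $x$, which completes the proof.

\end{document}
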